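\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}

\title{On Regression in Extreme Regions:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bias-variance bound of Cl\'emen\c{c}on, Huet and Sabourin for least squares regression on the angles of the $k$ largest covariates. If sampling is continued until $k$ observations have exceeded the theoretical threshold, these observations form an i.i.d.\ sample of size $k$, which coincides with the extreme training set except for about $\sqrt{k}$ points. An integral formula for the squared error then reduces the problem to the classical Vapnik-Chervonenkis bound for sets. No uniform deviation inequality for rare events is needed, nor any entropy bound for the class of losses. The resulting bound is slightly stronger than the original one: its terms of order $1/k$ disappear and its constant is explicit.
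\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair made of a heavy-tailed covariate $X\in\rset^d$ and a bounded real response $Y$. Regression in extreme regions is the problem of predicting $Y$ when $\|X\|$ is very large. A predictor $f$ is assessed by its \emph{conditional risk} and its \emph{asymptotic conditional risk},
\[
R_t(f)=\EE\big[(Y-f(X))^2 \,\big|\, \|X\|\ge t\big],
\qquad
R_\infty(f)=\limsup_{t\to\infty}R_t(f).
\]
\citet{CHS}, hereafter CHS, keep the $k$ observations of largest norm among $n$, and regress their responses on their angles $X_i/\|X_i\|$ over a Vapnik-Chervonenkis (VC) class. Their main result, Theorem~3.3, bounds the excess $R_\infty$-risk of this procedure by a deviation term of order $1/\sqrt k$, a threshold bias and a class bias. It also gives conditions under which the threshold bias vanishes. Our purpose is to prove this theorem in a simpler way.

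\paragraph{Fixed number of draws vs.\ fixed number of exceedances.}
The difficulty is that the $k$ selected observations are dependent, and that the bound must involve $k$ rather than $n$. Let $t$ be the $1-k/n$ quantile of $\|X\|$, and let $N$ be the number of observations with norm at least $t$. CHS replace the selected observations by these $N$ exceedances, at a cost proportional to $|N-k|/k$. This leaves a supremum of sums of $n$ terms, most of which are zero. Its concentration is obtained from the Bernstein-type martingale inequality of \citet{McD98}, which requires a control of conditional variances. Its mean is bounded by symmetrizing, conditioning on the number of nonzero terms, estimating the covering numbers of the loss class, applying an inequality of \citet{GG}, and averaging over the random sample size.

We replace the selected observations by the \emph{first $k$ exceedances} in an infinite continuation of the data. The cost is bounded by exactly the same quantity, and what is left is an ordinary i.i.d.\ sample of size $k$. From that point on, extremes play no role in the deviation bound.

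\paragraph{Related works.}
The method of CHS goes back to \citet{GSC}. It was applied to classification by \citet{JCS} and to cross-validation by \citet{ABPS}. It is the method described in the survey of \citet{CS}, and the same intermediate sum over $N$ exceedances is used for quantile regression by \citet{LDS}. We know of no other proof of the theorem.

The closest antecedent of our coupling is the conditioning lemma of \citet[Lemma~2.1]{LSS}: given their number, the observations falling in a rare region are i.i.d. There the sample size is random. \citet{BDV} couple the top order statistics with an i.i.d.\ sample by conditioning on the next one, which makes the threshold random. Here both are deterministic. The ideas we combine are classical. The auxiliary sample is produced by rejection sampling \citep{vN}, and comparing samples of fixed and random size along a single sequence is the usual device of de-Poissonization \citep[see e.g.][]{Pen}. Passing from real-valued losses to sets by integration is an idea found in \citet[Chapter~5]{Vap} and \citet{Bar}.

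\paragraph{Contributions and paper organization.}
Our contribution is the proof of the deviation bound through Lemmas~\ref{lem:coupling} and~\ref{lem:iid}. The two other steps, Lemma~\ref{lem:bayes} and Proposition~\ref{prop:bias}, are shortened forms of arguments of CHS. No result of CHS is used. Apart from basic probability, we rely on two textbook facts: the bounded differences inequality and the VC bound for sets. The latter is the special case, for indicator functions, of the entropy results that CHS quote. Its usual proof by chaining is reproduced in the Appendix, for completeness and to make the constant explicit.

Section~\ref{sec:framework} states the algorithm, the assumptions and the two textbook facts. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{The Framework for Regression on Extremes}\label{sec:framework}

Fix a norm $\|\cdot\|$ on $\rset^d$ with unit sphere $\sphere$, and let $E=\rset^d\setminus\{0\}$. Put $\theta(x)=x/\|x\|$ for $x\in E$, and let $\theta(0)$ be any fixed point of $\sphere$. We write $P_t$ for the law of $(X,Y)$ given $\|X\|\ge t$, and $\EE_t$ for the corresponding expectation. The regression function is $f^*(x)=\EE[Y\mid X=x]$, and $R_\infty^*$ is the infimum of $R_\infty$ over all measurable functions. For a function $h$ on $\sphere$ we set
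\[
\ell_h(x,y)=\big(y-h(\theta(x))\big)^2,
\]
and we abbreviate $R_t(h\circ\theta)$ to $R_t(h)$, for $t\le\infty$.

\subsection{Least Squares on Extreme Angles}

The data are independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Given $1\le k\le n$, let $K$ be the set of indices of the $k$ largest norms $\|X_i\|$, ties being broken arbitrarily. Given a class $\cH$ of functions on $\sphere$, the algorithm of CHS, called ROXANE, returns $\hat f_k=\hat h_k\circ\theta$, where $\hat h_k$ minimizes over $\cH$ the empirical risk
\[
\hat R_k(h)=\frac1k\sum_{i\in K}\ell_h(Z_i).
\]
The $1-k/n$ quantile of $\|X\|$ is denoted by $t_{n,k}$, with the understanding that
\begin{equation}\label{eq:quantile}
\PP\{\|X\|\ge t_{n,k}\}=k/n .
\end{equation}
This identity is automatic when $\|X\|$ has no atoms. It is also used by CHS, and their theorem is false without it (Remark~\ref{rem:atoms}).

\subsection{Regular Variation and Complexity Assumptions}

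The following four assumptions are those of CHS, in the same order.

\begin{assumption}\label{hyp:bound}
For some $M>0$, almost surely $Y\in I=[-M,M]$.
\end{assumption}

\begin{assumption}\label{hyp:limit}
There are a regularly varying function $b$ of positive index and a nonzero Borel measure $\mu$ on $E\times I$, finite on sets bounded away from $\{0\}\times I$, such that
\[
b(t)\,\PP\{X/t\in A,\ Y\in C\}\longrightarrow\mu(A\times C)\qquad(t\to\infty)
\]
whenever $A\subset E$ and $C\subset I$ are Borel, $A$ is bounded away from $0$, and $\mu(\partial(A\times C))=0$.
\end{assumption}

In other words, the law of $(X/t,Y)$ under $P_t$ converges weakly to that of a pair $(X_\infty,Y_\infty)$, in which $\|X_\infty\|\ge1$ is independent of $(\theta(X_\infty),Y_\infty)$. This standard consequence is checked in Appendix~\ref{app:rv}. By the independence, $\EE[Y_\infty\mid X_\infty]=h_\infty(\theta(X_\infty))$ for some $h_\infty:\sphere\to I$. As in CHS, the \emph{extreme regression function} is $h_\infty\circ\theta$.

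\begin{assumption}\label{hyp:reg}
The function $h_\infty$ is continuous, and $\EE_t|f^*(X)-h_\infty(\theta(X))|\to0$ as $t\to\infty$.
\end{assumption}

\begin{assumption}\label{hyp:class}
The class $\cH$ consists of continuous functions from $\sphere$ to $I$, and has finite VC dimension $V$. That is, $V$ is the largest size of a set shattered by the subgraphs
\[
G_h=\{(\omega,u)\in\sphere\times\rset:\ u<h(\omega)\},\qquad h\in\cH .
\]
\end{assumption}

We take $V\ge1$, since otherwise $\cH$ is a singleton and the risk bound is trivial. For $g,h\in\cH$ and $y\in I$ we have
\begin{equation}\label{eq:lip}
0\le\ell_h(x,y)\le4M^2,
\qquad
|\ell_h(x,y)-\ell_g(x,y)|\le4M\,|h-g|(\theta(x)).
\end{equation}
The space of continuous functions on $\sphere$ is separable. By \eqref{eq:lip}, the suprema of risk deviations below are therefore unchanged when $\cH$ is replaced by a countable uniformly dense subclass. In particular they are measurable.

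\subsection{Background on Independent Samples}

The first fact goes back to \citet{Dud}; see \citet[Theorems~8.3.18 and~8.3.23]{Ver}. Appendix~\ref{app:vc} recalls the proof and shows that one can take $c=26$.

\begin{theorem}[VC bound for sets]\label{thm:vc}
Let $Q$ be a probability measure and $\mathcal A$ a class of measurable sets with VC dimension at most $V$, where $V\ge1$.
\begin{itemize}
\item[(i)] The class $\mathcal A$ is totally bounded for the pseudometric $Q(A\triangle B)$.
\item[(ii)] If $\mathcal A$ is countable and $Q_k$ is the empirical measure of $k$ independent draws from $Q$, then $\EE\sup_{A\in\mathcal A}|Q_k(A)-Q(A)|\le c\sqrt{V/k}$, where $c$ is a universal constant.
\end{itemize}
\end{theorem}

\begin{theorem}[Bounded differences, \citealp{McD89}]\label{thm:bd}
Let $W$ be a measurable function of $k$ independent variables, which changes by at most $\beta$ when any one of them is modified. Then, for all $L>0$,
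\[
\PP\big\{W>\EE W+\beta\sqrt{kL/2}\big\}\le e^{-L}.
\]
\end{theorem}

\section{The Excess Risk Bound - A Direct Proof}\label{sec:main}

\subsection{Structural Step: Optimality of the Angular Predictor}

\begin{lemma}\label{lem:bayes}
Under Assumptions~\ref{hyp:bound}--\ref{hyp:reg}, $R_\infty(h_\infty)=R_\infty^*$.
\end{lemma}

\begin{proof}
Conditioning on $X$ gives, for every measurable $f$,
\[
R_t(f)=R_t(f^*)+\EE_t\big[(f(X)-f^*(X))^2\big].
\]
Hence $R_\infty(f)\ge R_\infty(f^*)$. For $f=h_\infty\circ\theta$ the last term is at most $2M\,\EE_t|f(X)-f^*(X)|$, which tends to $0$, so equality holds.
\end{proof}

\subsection{Statistical Guarantees by Coupling}

The next lemma is the only place where order statistics are handled.

\begin{lemma}[Coupling]\label{lem:coupling}
On an extension of the probability space, there are independent variables $Z_1',\dots,Z_k'$ with law $P_{t_{n,k}}$ and a binomial variable $N$ with parameters $(n,k/n)$ such that the samples $(Z_i)_{i\in K}$ and $(Z'_j)_{j\le k}$ differ, up to order, in at most $|N-k|$ entries.
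\end{lemma}

\begin{proof}
Extend the data to an infinite i.i.d.\ sequence $(Z_i)_{i\ge1}$, and put $t=t_{n,k}$. Let $\tau_1<\tau_2<\cdots$ be the indices $i$ such that $\|X_i\|\ge t$, and set $Z'_j=Z_{\tau_j}$. Summing over the waiting times, we get for Borel sets $A_1,\dots,A_k$
\[
\PP\{Z'_1\in A_1,\dots,Z'_k\in A_k\}
=\prod_{j=1}^k\,\sum_{m\ge0}\Big(1-\frac kn\Big)^m\,\PP\{Z_1\in A_j,\ \|X_1\|\ge t\}
=\prod_{j=1}^kP_t(A_j).
\]
Let $J=\{\tau_1,\dots,\tau_k\}$, $S=\{i\le n:\|X_i\|\ge t\}$ and $N=|S|$. By \eqref{eq:quantile}, $N$ is binomial $(n,k/n)$. The set $S$ indexes the first $N$ exceedances, and it also indexes the $N$ largest norms in the data. Hence:
\begin{itemize}
\item if $N\le k$, then $S\subset J\cap K$, so $|K\setminus J|\le|K\setminus S|=k-N$;
\item if $N\ge k$, then $J\cup K\subset S$, so $|K\setminus J|\le|S\setminus J|=N-k$.
\end{itemize}
Since $|J|=|K|$, the claim follows.
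\end{proof}

For an i.i.d.\ sample, the squared error reduces directly to the sets $G_h$.

\begin{lemma}[From squared errors to sets]\label{lem:iid}
Let $Q$ be a probability measure on $\rset^d\times I$, and let $Q_k$ be the empirical measure of $k$ independent draws from $Q$. Under Assumption~\ref{hyp:class}, the variable $W=\sup_{h\in\cH}|\int\ell_h\ud(Q_k-Q)|$ satisfies $\EE W\le8cM^2\sqrt{V/k}$.
\end{lemma}

\begin{proof}
We may assume that $\cH$ is countable. Taking $a=h(\theta(x))-y\in[-2M,2M]$ in the identity $a^2=4M^2+\int_{-2M}^a2s\ud s$ gives
\begin{equation}\label{eq:layer}
\ell_h(x,y)=4M^2+\int_{-2M}^{2M}2s\,\un\{(\theta(x),y+s)\in G_h\}\ud s .
\end{equation}
Let $Q^s$ and $Q^s_k$ be the images of $Q$ and $Q_k$ under $(x,y)\mapsto(\theta(x),y+s)$. By \eqref{eq:layer} and Fubini's theorem,
\[
\EE W\le\int_{-2M}^{2M}2|s|\;\EE\sup_{h\in\cH}\big|Q_k^s(G_h)-Q^s(G_h)\big|\ud s .
\]
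For each $s$, $Q_k^s$ is the empirical measure of $k$ independent draws from $Q^s$. Theorem~\ref{thm:vc}(ii) bounds the inner expectation by $c\sqrt{V/k}$, and $\int_{-2M}^{2M}2|s|\ud s=8M^2$.
\end{proof}

Together, the two lemmas control the deviations of the empirical risk.

\begin{proposition}\label{prop:dev}
Let Assumptions~\ref{hyp:bound} and~\ref{hyp:class} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{h\in\cH}\big|\hat R_k(h)-R_{t_{n,k}}(h)\big|
\le4M^2\,\frac{2\sqrt{2\log(3/\delta)}+2c\sqrt V}{\sqrt k}.
\]
\end{proposition}

\begin{proof}
Put $L=\log(3/\delta)$. The left-hand side never exceeds $4M^2$, so we may assume $L\le k$. Let $W$ be the variable of Lemma~\ref{lem:iid} for the sample $Z'_1,\dots,Z'_k$ of Lemma~\ref{lem:coupling} and $Q=P_{t_{n,k}}$. Changing one point of a sample changes each average loss by at most $4M^2/k$, so that
\begin{equation}\label{eq:split}
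\sup_{h\in\cH}\big|\hat R_k(h)-R_{t_{n,k}}(h)\big|\le W+4M^2\,\frac{|N-k|}{k}.
\end{equation}
For the same reason Theorem~\ref{thm:bd} applies to $W$ with $\beta=4M^2/k$. By Lemma~\ref{lem:iid}, outside an event of probability at most $e^{-L}$,
\[
W\le4M^2\big(2c\sqrt{V/k}+\sqrt{L/(2k)}\big).
\]
For $|\lambda|\le1$ the binomial variable satisfies $\EE e^{\lambda(N-k)}\le e^{k(e^\lambda-1-\lambda)}\le e^{k\lambda^2}$. Markov's inequality with $\lambda=\pm\sqrt{L/k}$ shows that $|N-k|\le2\sqrt{kL}$ outside an event of probability at most $2e^{-L}$. Insert both bounds in \eqref{eq:split}, and note that $3e^{-L}=\delta$ and $2+1/\sqrt2\le2\sqrt2$.
\end{proof}

We turn to the threshold bias. CHS give two sufficient conditions for it to vanish, and one argument covers both. Let $\Phi_{\theta,t}$ be the law of $\theta(X)$ under $P_t$.

\begin{proposition}\label{prop:bias}
Let Assumptions~\ref{hyp:bound}, \ref{hyp:limit} and~\ref{hyp:class} hold. Suppose that either
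\begin{enumerate}
\item $\cH$ is totally bounded for the supremum norm, or
\item for some $D<\infty$ and all $t\ge1$, the density of $\Phi_{\theta,t}$ with respect to $\Phi_{\theta,1}$ is at most $D$.
\end{enumerate}
Then $\sup_{h\in\cH}|R_t(h)-R_\infty(h)|\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Consider the pseudometric $\rho(g,h)=\sup_{t\ge1}\int|g-h|\ud\Phi_{\theta,t}$. In Case~1, $\cH$ is totally bounded for $\rho$ because $\rho(g,h)\le\|g-h\|_\infty$. In Case~2 the same holds by Theorem~\ref{thm:vc}(i), because
\[
\rho(g,h)\le D\int|g-h|\ud\Phi_{\theta,1}=2MD\,Q(G_g\triangle G_h),
\]
where $Q$ is the product of $\Phi_{\theta,1}$ and the uniform law on $I$.

Each $\ell_h$ is bounded and continuous on $E\times I$, and $\ell_h(x/t,y)=\ell_h(x,y)$. Weak convergence thus gives $R_t(h)\to R_\infty(h)$. By \eqref{eq:lip}, every $R_t$ with $t\ge1$ is $4M$-Lipschitz on $(\cH,\rho)$, hence so is $R_\infty$. If $\cH_\varepsilon\subset\cH$ is a finite $\varepsilon$-net, then
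\[
\sup_{h\in\cH}|R_t(h)-R_\infty(h)|\le8M\varepsilon+\max_{h\in\cH_\varepsilon}|R_t(h)-R_\infty(h)| .
\]
Let $t\to\infty$, then $\varepsilon\to0$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Bias-variance bound for the excess $R_\infty$-risk]\label{thm:main}
Let Assumptions~\ref{hyp:bound}--\ref{hyp:class} hold, let $t_{n,k}$ be as in \eqref{eq:quantile}, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_\infty(\hat f_k)-R^*_\infty\le D_k+B_1(t_{n,k})+B_2(\cH),
\end{equation}
where, with $C=2c=52$,
\[
\begin{cases}
D_k=8M^2\big(2\sqrt{2\log(3/\delta)}+C\sqrt V\big)/\sqrt k&\text{(deviations)},\\[2pt]
B_1(t)=2\sup_{h\in\cH}|R_\infty(h)-R_t(h)|&\text{(threshold bias)},\\[2pt]
B_2(\cH)=\inf_{h\in\cH}R_\infty(h)-R_\infty(h_\infty)&\text{(class bias)}.
\end{cases}
\]
Under either condition of Proposition~\ref{prop:bias}, $B_1(t_{n,k})\to0$ as $k/n\to0$.
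\end{theorem}

\begin{proof}
Put $\eta=(D_k+B_1(t_{n,k}))/2$. On the event of Proposition~\ref{prop:dev} we have $|\hat R_k-R_\infty|\le\eta$ on $\cH$. Hence, for every $h\in\cH$,
\[
R_\infty(\hat h_k)\le\hat R_k(\hat h_k)+\eta\le\hat R_k(h)+\eta\le R_\infty(h)+2\eta .
\]
Take the infimum over $h$ and subtract $R_\infty^*$, which equals $R_\infty(h_\infty)$ by Lemma~\ref{lem:bayes}. This proves \eqref{eq:main}. Under Assumption~\ref{hyp:limit} the norm $\|X\|$ is unbounded, so $t_{n,k}\to\infty$ as $k/n\to0$, and the last claim follows from Proposition~\ref{prop:bias}.
\end{proof}

Theorem~3.3 of CHS is the same statement with an unspecified universal constant $C$, and with the positive term $8M^2\big(\tfrac43\log(3/\delta)+V\big)/k$ added to $D_k$. It therefore follows from Theorem~\ref{thm:main}.

\begin{remark}[Atoms of the norm]\label{rem:atoms}
Identity \eqref{eq:quantile} cannot be dropped, here or in CHS. Take $d=M=1$, and let $\cH$ consist of the constants $\pm1$. Let $(X,Y)$ equal $(1,1)$ with probability $1/2$ and $(2,-1)$ with probability $1/4$. On the remaining event, let $X$ be Pareto on $[3,\infty)$ and $Y$ an independent sign with mean $1/3$. The four assumptions hold. For even $n\ge4$ and $k=n/2+1$, the quantile is $1$. Since $\EE Y=1/3$, we have $R_1(h)=R_\infty(h)=2-2h/3$, so $B_1(1)=0$. But the mean of the selected responses tends to $-1/3$. With probability tending to one, $\hat h_k=-1$ and the excess risk is $B_2(\cH)+4/3$, whereas the deviation term tends to $0$.

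For an arbitrary law of $\|X\|$, one can break ties with independent uniform marks $U_i$, ordering the pairs $(\|X_i\|,U_i)$ lexicographically. This order has an upper set of probability exactly $k/n$. The same proof then gives \eqref{eq:main}, with $R_{t_{n,k}}$ read as the risk conditional on that set.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The $k$ largest observations are an i.i.d.\ sample from the tail law in which about $\sqrt k$ points have been modified. For a bounded loss, the effect of this modification is no larger in order than the sampling error, so the guarantee of CHS follows from the classical theory at sample size $k$. Lemma~\ref{lem:coupling} involves neither the loss nor the class of predictors. Through \eqref{eq:split}, it transfers in the same way any uniform deviation bound for bounded losses from i.i.d.\ samples to extreme ones.

\appendix

\section*{Appendix}
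The two sections below contain standard material only.

\section{The Limit Law under Regular Variation}\label{app:rv}

Let $E_r=\{x:\|x\|\ge r\}\times I$. As $\mu$ is nonzero and finite on each $E_r$, we can choose $r>0$ with $\mu(E_r)>0$ and $\mu(\partial E_r)=0$. Then $b(t)\,\PP\{\|X\|\ge rt\}\to\mu(E_r)>0$. In particular $\|X\|$ is unbounded. For every Borel rectangle $F=A\times C\subset E\times I$ with $\mu(\partial F)=0$, Assumption~\ref{hyp:limit} applied to $F\cap E_r$ gives
\[
\PP\{(X/t,Y)\in F\mid\|X\|\ge rt\}\longrightarrow\mu(F\cap E_r)/\mu(E_r).
\]
These rectangles are stable under finite intersections, and every open subset of $E\times I$ is a countable union of them. Convergence on such a class implies weak convergence \citep[Theorem~2.2]{Bil}. Dividing the first coordinate by $r$, we find that the law of $(X/t,Y)$ under $P_t$ converges weakly to that of a pair $(X_\infty,Y_\infty)$ with $\|X_\infty\|\ge1$.

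Now let $g$ be continuous on $\sphere\times I$, and let $s\ge1$ not be an atom of $\|X_\infty\|$. Letting $t\to\infty$ in
\[
\EE_t\big[g(\theta(X),Y)\,\un\{\|X\|\ge st\}\big]=\EE_{st}\big[g(\theta(X),Y)\big]\;P_t\{\|X\|\ge st\}
\]
shows that $(\theta(X_\infty),Y_\infty)$ is independent of $\|X_\infty\|$.

\section{The Classical Proof of Theorem~\ref{thm:vc}}\label{app:vc}

We follow Dudley's argument and keep track of the constant. Let $\sigma$ be a vector of $k$ independent uniform signs. We use three elementary facts, all recalled in \citet{Bar}.
\begin{itemize}
\item[(a)] \emph{Sauer's lemma} \citep{Sau}. The class $\mathcal A$ has at most $(em/V)^V$ traces on $m\ge V$ points.
\item[(b)] \emph{Symmetrization.} Let $\xi_1,\dots,\xi_k$ be the draws from $Q$, independent of $\sigma$, and let $T=\{(\un\{\xi_i\in A\})_{i\le k}:A\in\mathcal A\}$. For countable $\mathcal A$,
\[
\EE\sup_{A\in\mathcal A}|Q_k(A)-Q(A)|\le\frac2k\,\EE\max_{a\in T}|\langle\sigma,a\rangle| .
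\]
\item[(c)] \emph{Finite maximal inequality.} If $F\subset\rset^k$ is a finite set of vectors of Euclidean norm at most $r$, then $\EE\max_{a\in F}|\langle\sigma,a\rangle|\le r\sqrt{2\log(2|F|)}$.
\end{itemize}

\noindent\emph{Proof of (i).}
Let $0<\varepsilon\le1$, and let $A_1,\dots,A_q\in\mathcal A$ satisfy $Q(A_i\triangle A_j)>\varepsilon$ for $i\ne j$. Put $u=(\log q)/V$ and $m=\lfloor2V(1+u)/\varepsilon\rfloor$, so that $m\ge V$ and $m\varepsilon\ge2\log q$. The probability that two of these sets have the same trace on $m$ independent draws from $Q$ is at most $\binom q2e^{-m\varepsilon}<1$. By (a),
\[
e^u\le em/V\le2e(1+u)/\varepsilon\le(4e/\varepsilon)\,e^{u/2}.
\]
Therefore
\begin{equation}\label{eq:packing}
q\le(4e/\varepsilon)^{2V},
\end{equation}
which implies total boundedness.

\medskip
\noindent\emph{Proof of (ii).}
Fix the sample. For $j\ge0$, let $T_j$ be a maximal subset of $T$ whose points are at Euclidean distance more than $2^{-j}\sqrt k$ from each other. Then $T_0$ is a singleton, and $T_j=T$ for large $j$. Applying \eqref{eq:packing} to $Q_k$ with $\varepsilon=4^{-j}$ gives
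\[
\log(2|T_j|)\le\log2+2V\log(4^{j+1}e)\le9Vj,\qquad j\ge1 .
\]
Let $\gamma_j=\EE_\sigma\max_{a\in T_j}|\langle\sigma,a\rangle|$, so that $\gamma_0\le\sqrt k$. By maximality, each point of $T_j$ lies within $2^{1-j}\sqrt k$ of a point of $T_{j-1}$. Fact (c), applied to these $|T_j|$ differences, gives $\gamma_j\le\gamma_{j-1}+2^{1-j}\sqrt{18Vjk}$. By Jensen's inequality $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$, so
\[
\EE_\sigma\max_{a\in T}|\langle\sigma,a\rangle|\le\sqrt k+12\sqrt{Vk}\le13\sqrt{Vk}.
\]
By (b), assertion (ii) holds with $c=26$. \qed

\end{document}
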